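# AN ANTILATTICE THEOREM FOR INFORMATION SYSTEMS

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

Dalkey proposed to combine two information systems of unknown correlation by taking their least upper bound in the dominance (Blackwell) order. The bound always exists for two hypotheses, and he asked when it exists for more. Call a system positive if its observations never rule out a hypothesis. We prove that, with three or more hypotheses, finitely many positive systems have a least upper bound only when one of them dominates the rest. The observations may be discrete or continuous. Behind this is a property of the convex order on $\mathbb R^d$, $d\ge2$: the least upper bound of a nonempty family of integrable distributions, if it exists, is a limit of members of the family.

We also settle the guarantee that was meant to justify the combination. For any number of hypotheses, including two, a pair of finite positive systems can be merged into a forecast as good as each, for all proper scores and all correlations, only when one system dominates the other.

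## Information Systems

An information system (IS), or statistical experiment, is specified by:

a. A finite set $E$ of $n\ge2$ hypotheses.

b. A standard Borel space of observations.

c. A distribution $P_e$ of the observation under each hypothesis $e$.

We take the prior to be uniform. Any other positive prior reduces to this one by rescaling payoffs. An IS is *finite* if it has finitely many observations. It is *positive* if the $P_e$ have the same null sets, so that with probability one no hypothesis is excluded. For a finite IS this means that all likelihoods are positive, once impossible observations are discarded. Measurements with Gaussian noise and samples from exponential families are positive.

Let $\Delta$ be the simplex of distributions on $E$. A score $S(F,e)$ rewards the forecast $F\in\Delta$ when $e$ is true. It is *proper* if reporting the true distribution maximizes the expected reward. We take scores to be bounded and measurable. The function $G(F)=\sum_eF_eS(F,e)$ of a proper score is convex. Write $\mu(u)$ for $\int u\,d\mu$, and let $\mu_P$ be the distribution of the posterior under $P$. The value of $P$ is

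$$H(P)=\mu_P(G).$$

A *composition* of $P$ and $Q$ is an IS whose observation is a pair $(x,y)$ with marginals $P_e$ and $Q_e$ under each $e$. Often $P$ and $Q$ are known while their composition is not.

Dalkey [1987] proposed a logic for this situation. Its conclusion is $P+Q$, the least informative system that is as valuable as both $P$ and $Q$ for every proper score. Its justification is a guarantee that using $P+Q$ is at least as good as using either source, whatever the score and the true composition. He constructed $P+Q$ for $n=2$ and asked for operational criteria for its existence when $n>2$.

This paper answers that question for all positive systems and determines when the guarantee can be met for two finite positive systems. For systems that are not positive, it gives a necessary condition.

## Dominance

$P$ *dominates* $Q$, written $P\ge Q$, if $H(P)\ge H(Q)$ for all proper scores. Systems that dominate each other are identified. Two systems are *comparable* if one dominates the other.

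By a *law* we mean a probability measure on $\mathbb R^d$ with finite first moment. In the *convex order*, $\mu\le\rho$ means that $\mu(u)\le\rho(u)$ for every Lipschitz convex $u$. We use two classical facts.

a. $P\ge Q$ if and only if $\mu_P\ge\mu_Q$. Equivalently, the observation of $Q$ can be generated from that of $P$ by a Markov kernel independent of $e$ [Blackwell, 1953]. Every law on $\Delta$ whose mean is the prior equals $\mu_P$ for some $P$.

b. $\mu\le\rho$ if and only if there are random vectors $X\sim\mu$ and $Z\sim\rho$ with $\mathbb E[Z\mid X]=X$ [Strassen, 1965].

An IS is positive exactly when $\mu_P$ is concentrated on the relative interior of $\Delta$. We measure distance between laws by $W(\mu,\rho)$, the infimum of $\mathbb E|X-Z|$ over all couplings, and distance between systems by $W(\mu_P,\mu_Q)$.

Our main result follows. All proofs are given in the Appendix.

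**Theorem 1:**
> Let $\Omega\subset\mathbb R^d$ be a relatively open convex set of dimension at least two, let $\rho$ be a law on $\Omega$, and let $\gamma>0$. Suppose there are laws $\mu\le\rho$ with $W(\mu,\rho)\ge\gamma$. Then a single law $\rho'$ on $\Omega$ dominates all of them but does not dominate $\rho$. If $\rho$ has finite support, $\rho'$ can be chosen with finite support.

Thus a positive IS with three or more hypotheses has a rival that can simulate all its appreciably degraded versions, yet cannot simulate the system itself.

The theorem is false on the line. There a piecewise linear convex function is a sum of independent kinks, and different sources can account for different kinks. In higher dimensions the kinks lie along walls, and where three walls meet their sizes are tied together. This mechanism underlies the abundance of extremal convex functions found by Johansen [1974] and Bronshtein [1978]. Decompositions of decision problems are also central to the study of unknown correlation by de Oliveira, Ishii and Lin [2026].

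Our proof constructs an indecomposable decision problem fitted to an arbitrary $\rho$, with mass inside the region of every action. It then lowers the value of that problem while preserving dominance over every $\mu$.

## Logic

With two hypotheses, any two systems have a least upper bound (l.u.b.) $P+Q$ and a greatest lower bound (g.l.b.) $P\cdot Q$. The corresponding result for laws on the line is in [Kertz and Rösler, 2000]. With more hypotheses, dominance is not a lattice, as Dalkey knew. Bertschinger and Rauh [2014] give an explicit example, and Müller and Scarsini [2006] study such failures for multivariate stochastic orders. Those results show that some bounds are missing. The next theorem shows that only the trivial ones remain.

**Theorem 2:**
> a. Let $d\ge2$. A nonempty family of laws on $\mathbb R^d$ has an l.u.b. in the convex order if and only if its $W$-closure has a greatest element. That element is the l.u.b.
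>
> b. Let $n\ge3$. The same holds for any nonempty family of IS that has a positive upper bound.
>
> c. Let $n\ge3$. Positive systems $P_1,\dots,P_k$ have an l.u.b. if and only if one of them dominates all the others.

No genericity or smoothness is assumed. For a finite positive pair, Dalkey's question therefore comes down to two linear feasibility tests, one for $P\ge Q$ and one for $Q\ge P$.

The restriction to finitely many hypotheses can be removed. For infinite $E$, let $P\ge Q$ mean dominance on every finite subset, as usual [Torgersen, 1991].

**Corollary:**
> On any set of at least three hypotheses, finite or infinite, two positive systems have an l.u.b. if and only if they are comparable.

The closest precedent is Kadison's [1951] *antilattice* theorem: two bounded self-adjoint operators on a Hilbert space have an l.u.b. only when they are comparable. Linear Gaussian experiments are ordered like matrices [Hansen and Torgersen, 1974], so Kadison's theorem bears on bounds taken within that class; see also [Kolchinsky, 2026]. Theorem 2 allows arbitrary positive systems and arbitrary competitors.

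One can still minimize a single convex criterion over the upper bounds. Union information is defined in this way [Kolchinsky, 2022], as are optimal convex dominants [Bołbotowski, 2025]. On the line, one solution serves for every convex criterion. By Theorem 2a, this never happens for two incomparable laws in higher dimensions.

Dalkey also stated a sufficient condition for $P+Q$ to exist: the convex hull of the two canonical representations should itself represent an IS. We read the canonical representation in the usual way, as the set of vectors $(P_e(\psi))_{e\in E}$ with $0\le\psi\le1$. The condition is not sufficient. Consider two tests with outcomes $+$ and $-$:

| Probability of $+$ | $e=0$ | $e=1$ | $e=2$ |
|---|---|---|---|
| $P$ | 1/5 | 3/5 | 3/5 |
| $Q$ | 2/5 | 4/5 | 4/5 |

The convex hull represents the IS with likelihoods $(1/5,1/5,3/5)$ under hypothesis $0$ and $(3/5,1/5,1/5)$ under hypotheses $1$ and $2$. But $P$ has likelihood ratios $3$ and $1/2$, while $Q$ has $2$ and $1/3$. They are incomparable, so they have no l.u.b. Duplicating one hypothesis is enough to destroy the binary construction.

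Lower bounds behave in the same way when the posteriors fill the simplex.

**Theorem 3:**
> Let $\Omega\subset\mathbb R^d$ be open and convex, with $d\ge2$. Let $\mu,\nu$ be laws on $\Omega$ with almost everywhere positive densities. They have a g.l.b. if and only if they are comparable. In particular, this holds for two IS with $n\ge3$ whose posteriors have positive densities on $\Delta$.

Some assumption beyond positivity is needed here. If two informative systems have their posteriors on different lines through the prior, they are incomparable, and the uninformative system is their only common lower bound.

## Inference

A useful way to combine two sources might exist even without an l.u.b. We therefore examine the guarantee directly.

A *rule* assigns a forecast $F\in\Delta$, possibly at random, to each pair of observations $(x,y)$. It may depend on $P$ and $Q$, but not on the score or the composition. Call it *safe* if its expected score is at least $\max[H(P),H(Q)]$ for every proper score and every composition. This is the part of Dalkey's guarantee that does not refer to the value of $P+Q$.

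**Theorem 4:**
> Let $n\ge2$, and let $P,Q$ be finite and positive. A safe rule exists if and only if $P$ and $Q$ are comparable. If $P$ strictly dominates $Q$, the only safe rule reports the posterior of $P$.

Hence the guarantee cannot be met by a forecast chosen independently of the score, even with two hypotheses, when the sources are finite, positive and incomparable.

To see the difficulty, delete hypothesis $2$ from the table. Now $P+Q$ exists. As a composition it gives probability zero to $(+,-)$, so it supplies no posterior for that pair. Other compositions do produce the pair. A user who acts when the odds exceed $5/2$ must follow $P$, and a user who acts when they exceed $2/5$ must follow $Q$. At $(+,-)$ the reported odds would have to be above $5/2$ and at most $2/5$.

De Oliveira, Ishii and Lin [2026, Theorem 1] proved that, with two hypotheses, two actions and finite positive sources, a robustly optimal user must follow the best source when it is unique. The first step of our proof is a version of their result that includes ties. The remaining steps make the choice of source consistent across thresholds and across pairs of hypotheses.

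## Excluded Hypotheses

Positivity cannot simply be dropped from Theorem 2c. With three hypotheses, let $P$ reveal whether the first is true and $Q$ whether the second is true. They are incomparable, and their l.u.b. is perfect information. Here the sources cooperate by eliminating hypotheses. The next result describes what is possible once the eliminations have been made.

**Theorem 5:**
> Let $R$ be the l.u.b. of arbitrary systems $P_1,\dots,P_k$. Generate the observation of each $P_j$ from that of $R$ by any Markov kernel that does so. Let $X_j$ and $Z$ be the posteriors of $P_j$ and $R$. For every set $\Phi$ of at least three hypotheses, there is an index $j$ such that $Z$ is almost surely a function of $X_j$ on the event that $Z$ has support exactly $\Phi$.

Given the set of surviving hypotheses, if three or more survive, one source determines the conclusion. The choice of source depends only on that set.

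Theorem 5 is a necessary condition, and we do not claim a full criterion for systems that exclude hypotheses. For finitely many positive systems the answer is complete: a least upper bound can go beyond its premises only when there are two hypotheses.

# APPENDIX

Throughout, $u$ denotes a Lipschitz convex function, and

$$D_u(z,z')=\tfrac12u(z)+\tfrac12u(z')-u\big(\tfrac{z+z'}2\big)\ge0.$$

An affine function $\ell$ *separates* $z$ and $z'$ if $\ell(z)\ell(z')<0$. We write $\ell_+=\max(\ell,0)$.

Given $\mu\le\rho$, take $X\sim\mu$ and $Z\sim\rho$ with $\mathbb E[Z\mid X]=X$. Let $Z'$ be a conditionally independent copy of $Z$ given $X$. Call the distribution $\pi$ of $(Z,Z')$ a *pair law* for $\mu\le\rho$. Both its marginals are $\rho$.

*Lemma 1.* A pair law satisfies:

a. $\rho(u)-\mu(u)\ge\pi(D_u)$.

b. $\int|z-z'|\,d\pi\ge W(\mu,\rho)$.

c. $\rho(\ell_+)>\mu(\ell_+)$ if and only if $\ell$ separates a pair in the support of $\pi$.

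*Proof:* The conditional mean of $(Z+Z')/2$ given $X$ is $X$, so Jensen's inequality gives (a). The conditional mean of $Z-Z'$ given $(X,Z)$ is $Z-X$, which gives (b). For (c),

$$\rho(\ell_+)-\mu(\ell_+)=\mathbb E\min\big\{\mathbb E[\ell_+(Z)\mid X],\ \mathbb E[(-\ell)_+(Z)\mid X]\big\}.$$

This is positive exactly when the open set of pairs separated by $\ell$ has positive $\pi$-measure. ∎

For the next two lemmas, fix a law $\rho$, a relatively open convex set $\Omega$ of dimension $m\ge2$, and $\eta>0$. We do not require $\rho(\Omega)=1$. Call a probability measure $\pi$ with both marginals $\rho$ *admissible* if

$$\pi\{(z,z')\in\Omega^2:|z-z'|\ge\eta\}\ge\eta.$$

Assume that an admissible $\pi$ exists. Interiors, gradients and hyperplanes are taken in the affine hull of $\Omega$.

*Lemma 2.* There are an $m$-dimensional polytope $K\subset\Omega$, finitely many affine functions $g_\sigma$ (at least two), and compact sets $K_\sigma\subset\operatorname{int}K$ with the following properties. Put

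$$f=\max_\sigma g_\sigma,\qquad T_\sigma=\{z\in K:g_\sigma(z)=f(z)\}.$$

a. $\rho(K_\sigma)>0$, and $g_\sigma>g_\tau$ on $K_\sigma$ for all $\tau\ne\sigma$.

b. Every admissible $\pi$ gives mass at least $\eta/2$ to $\bigcup_{\sigma\ne\tau}K_\sigma\times K_\tau$.

c. Suppose affine functions $a_\sigma$ satisfy $a_\sigma=a_\tau$ on $T_\sigma\cap T_\tau$ for all $\sigma,\tau$. Then $a_\sigma=cg_\sigma+\ell$ for a single number $c$ and a single affine function $\ell$.

*Proof:*

*Step 1: hyperplanes.* Choose a polytope $K\subset\Omega$ whose interior $U$ satisfies $\rho(\Omega\setminus U)<\eta/8$. Every admissible $\pi$ gives mass at least $3\eta/4$ to the pairs in $U^2$ at distance at least $\eta$. Hence the restriction of $\rho$ to $U$ is not concentrated at one point. Choose an affine $\ell_0$ such that both sets $U\cap\{\pm\ell_0>0\}$ have positive mass and $U\cap\{\ell_0=0\}$ has none. The last requirement can be met because only countably many parallel hyperplanes carry mass.

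Call $\ell$ *crossing* if all four sets $U\cap\{\pm\ell_0>0\}\cap\{\pm\ell>0\}$ are nonempty. This is an open condition on $\ell$.

Any two distinct points $z,z'\in K$ are separated by a crossing function. To see this, choose $w\in U\cap\{\ell_0=0\}$ off the line $zz'$ if possible. If this is impossible, then $m=2$, that line is $\{\ell_0=0\}$, and the midpoint of $z,z'$ lies in $U$. Take the midpoint for $w$. In either case some hyperplane through $w$ strictly separates $z$ from $z'$. After a small rotation about $w$, it also differs from $\{\ell_0=0\}$. Its defining function is then crossing.

By compactness, there are crossing functions $\ell_1,\dots,\ell_r$ such that every pair in $K^2$ at distance at least $\eta$ is separated by one of them. This property survives small changes in their constant terms. We may therefore assume that their zero sets in $U$ are $\rho$-null.

*Step 2: cells.* For a sign vector $\sigma=(\sigma_0,\dots,\sigma_r)$, let

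$$U_\sigma=\{z\in U:\sigma_i\ell_i(z)>0\text{ for all }i\}.$$

From now on use only those $\sigma$ with $\rho(U_\sigma)>0$. Both values of $\sigma_0$ occur. Choose compact sets $K_\sigma\subset U_\sigma$ of positive mass with $\rho(U\setminus\bigcup K_\sigma)<\eta/8$. Two points in the same $K_\sigma$ are at distance less than $\eta$. This proves (b).

Put $g_\sigma=\sum_{i=0}^r\varepsilon^i\sigma_i\ell_i$ with $\varepsilon>0$. Then (a) holds. If $\tau$ first differs from $\sigma$ at index $i$, then $(g_\tau-g_\sigma)/(2\varepsilon^i)\to\tau_i\ell_i$ as $\varepsilon\to0$. Some point of $U$ satisfies both $\tau_i\ell_i>0$ and $-\sigma_0\ell_0>0$. This is clear for $i=0$, and it is the crossing property for $i>0$. Thus, for small $\varepsilon$,

$$U\cap\{g_\tau>g_\sigma\}\cap\{g_\omega>g_\sigma\}\ne\varnothing\quad\text{whenever }\tau\ne\sigma\text{ and }\omega_0=-\sigma_0.\tag{1}$$

Conditions (a) and (1) are open in the coefficients of the $g_\sigma$. Perturb those coefficients so that any $m+1$ or fewer gradients are affinely independent and no $m+2$ of the functions agree at a point. Functions that agree at a point now have affinely independent gradients.

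*Step 3: rigidity.* Let the $a_\sigma$ be as in (c). Call distinct $\sigma,\tau$ *neighbors* if $T_\sigma\cap T_\tau$ contains a point $w\in U$. By affine independence, a small move from $w$ reaches a point of $U$ at which exactly $g_\sigma$ and $g_\tau$ attain the maximum. So $T_\sigma\cap T_\tau$ contains an open piece of the hyperplane $\{g_\sigma=g_\tau\}$. Consequently

$$a_\sigma-a_\tau=c_{\sigma\tau}(g_\sigma-g_\tau),\qquad c_{\sigma\tau}=c_{\tau\sigma}.$$

If three cells meet at a point of $U$, add their three equations cyclically. Affine independence shows that the three coefficients are equal.

Fix $\sigma$. The set $U$ is the union of the relatively closed sets

$$U\cap T_\sigma\qquad\text{and}\qquad\bigcup_{\tau\ne\sigma}\big(U\cap\{g_\tau\ge g_\sigma\}\big).$$

The first is convex. The second is a union of convex sets and is connected by (1). An open convex set is unicoherent: if it is the union of two relatively closed connected sets, their intersection is connected [Kuratowski, 1968, §57].

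Here the intersection is the union of the finitely many relatively closed sets $U\cap T_\sigma\cap T_\tau$, $\tau\ne\sigma$. Two of these with different coefficients are disjoint. Hence $c_{\sigma\tau}$ is the same for all neighbors $\tau$ of $\sigma$.

The graph of neighbors is connected because $U$ is. All the coefficients therefore equal one number $c$, and $a_\sigma-cg_\sigma$ does not depend on $\sigma$. ∎

Extend $f$ to $\mathbb R^d$ by composing it with an affine projection onto the affine hull of $\Omega$.

*Lemma 3.* There is a law $\rho'$ that agrees with $\rho$ outside $K$ and satisfies $\rho'(f)<\rho(f)$, while

$$\rho'(u)\ge\rho(u)-\pi(D_u)\tag{2}$$

for every $u$ and every admissible $\pi$. If $\rho$ has finite support, so does $\rho'$.

*Proof:* The compact set $K_\sigma$ lies in the interior of the polytope $T_\sigma$. Each $z\in K_\sigma$ can therefore be written, measurably in $z$, as a convex combination $\sum_vw_v(z)v$ of the vertices of $T_\sigma$, with all weights at least some fixed $\theta>0$. For example, put a small fixed weight on each vertex and represent the remainder using a triangulation.

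Form $\rho^*$ by moving the mass at each such $z$ to the vertices with these weights, leaving all other mass in place. Every vertex of every cell has positive $\rho^*$-mass. Put

$$N(u)=\rho^*(u)-\rho(u)=\sum_\sigma\int_{K_\sigma}\Big[\sum_vw_v(z)u(v)-u(z)\Big]d\rho(z).$$

The integrands are nonnegative, and $N(f)=0$.

We claim that there is a constant $M$ such that, for every $u$, some number $c$ and affine function $\ell$ satisfy

$$|u-cf-\ell|\le MN(u)\quad\text{on }K.\tag{3}$$

Choose $z_\sigma\in K_\sigma$ where the integrand is at most $N(u)/\rho(K_\sigma)$. Let $a_\sigma\le u$ be affine, with equality at $z_\sigma$. Then

$$0\le u-a_\sigma\le\frac{N(u)}{\theta\rho(K_\sigma)}$$

at the vertices of $T_\sigma$, and hence throughout $T_\sigma$ by convexity. The differences $a_\sigma-a_\tau$ on the sets $T_\sigma\cap T_\tau$ are thus bounded by a constant times $N(u)$.

The map taking a tuple $(a_\sigma)$ to these restricted differences is linear on a finite-dimensional space. The distance of a tuple from its kernel is at most a constant times the norm of its image. Lemma 2c identifies the kernel, and (3) follows.

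Next, $D_f>0$ on $K_\sigma\times K_\tau$ for $\sigma\ne\tau$, since an affine piece attaining $f$ at the midpoint cannot attain it at both ends. By compactness and Lemma 2b, there is $\delta>0$ such that $\int_{K^2}D_f\,d\pi\ge\delta$ for all admissible $\pi$. If $c\ge0$, then (3) gives

$$\pi(D_u)\ge\int_{K^2}D_u\,d\pi\ge c\delta-2MN(u).\tag{4}$$

If $c<0$, (4) holds trivially.

No affine function agrees with $f$ on all the vertices, for it would equal every $g_\sigma$. Hence there is a signed measure $J$ on the vertices that annihilates affine functions and has $J(f)=1$. Let $\|J\|$ be its total variation. By (3) and (4),

$$J(u)\le c+\|J\|MN(u)\le\frac{\pi(D_u)}\delta+\Big(\frac{2M}\delta+\|J\|M\Big)N(u).$$

Choose $s>0$, independently of $u$ and $\pi$, so small that $sJ(u)\le\pi(D_u)+N(u)$ and that

$$\rho'=\rho^*-sJ$$

is nonnegative. It is a law because $J(1)=0$. Now $\rho'(u)=\rho(u)+N(u)-sJ(u)$, which gives (2), and $\rho'(f)=\rho(f)-s$. The assertions about support follow from the construction. ∎

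*Proof of Theorem 1:* Since $\rho$ has a finite first moment, there is $\eta\in(0,\gamma/2)$ with the following property. If $\pi$ has both marginals $\rho$ and $\pi(B)<\eta$, then $\int_B(|z|+|z'|)\,d\pi<\gamma/2$. Since $\rho(\Omega)=1$, any such $\pi$ that is not admissible has $\int|z-z'|\,d\pi<\gamma$.

Let $\mu\le\rho$ with $W(\mu,\rho)\ge\gamma$. By Lemma 1b, its pair law is admissible. The law $\rho'$ of Lemma 3 then satisfies

$$\rho'(u)\ge\rho(u)-\pi(D_u)\ge\mu(u)$$

for all $u$, by Lemma 1a. It is concentrated on $\Omega$ and does not depend on $\mu$. It does not dominate $\rho$, since $\rho'(f)<\rho(f)$. ∎

*Proof of Theorem 2:* The convex order is preserved under $W$-limits, since its test functions are Lipschitz. A family and its closure therefore have the same upper bounds, and a greatest element of the closure is an l.u.b.

Conversely, let $\rho$ be an l.u.b. in (a). If it were at positive distance from the family, Theorem 1 with $\Omega=\mathbb R^d$ would give an upper bound that does not dominate it. So $\rho$ belongs to the closure and is its greatest element.

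In (b), the l.u.b. is dominated by a positive IS. It is therefore positive, since a conditional mean of strictly positive coordinates is strictly positive. Apply the same argument with $\Omega$ the relative interior of $\Delta$, which has dimension $n-1\ge2$. The resulting $\rho'$ dominates a member of the family, so its mean is the prior and it represents an IS.

In (c), the conditionally independent composition is a positive upper bound. A finite family is closed, so (b) applies. ∎

*Proof of the Corollary:* Let $L$ be an l.u.b. of $P$ and $Q$, and let $E_0$ be a finite set of at least three hypotheses. Suppose $R$ dominates the restrictions of $P$ and $Q$ to $E_0$. Applying the two Markov kernels to its observation gives a composition on $E_0$ that $R$ dominates. Extend this composition to $E$ by using $P_e\otimes Q_e$ outside $E_0$. The extension dominates $P$ and $Q$, hence $L$. So $R$ dominates the restriction of $L$.

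The restrictions of $P$ and $Q$ thus have an l.u.b. and are comparable by Theorem 2c. If $P\ge Q$ failed on one finite set and $Q\ge P$ on another, both would fail on every finite set containing the two. Hence $P$ and $Q$ are comparable. The converse is immediate. ∎

*Proof of Theorem 3:* Comparable laws have a g.l.b. For the converse, suppose $\rho$ is a g.l.b. different from both $\mu$ and $\nu$. All three have the same mean $\bar z$. Let $\pi_\mu,\pi_\nu$ be pair laws for $\rho\le\mu$ and $\rho\le\nu$. By Lemma 1b, each has mass off the diagonal.

For a law $\kappa$ with mean $\bar z$, put

$$C(\kappa)=\Big\{\int\psi(z)(1,z)\,d\kappa:0\le\psi\le1\Big\}\subset\mathbb R^{d+1}.$$

This set is compact, convex and symmetric about $(1,\bar z)/2$. Regard affine functions on $\mathbb R^d$ as linear functionals on $\mathbb R^{d+1}$. The maximum of $\ell$ on $C(\kappa)$ is then $\kappa(\ell_+)$. Both $C(\mu)$ and $C(\nu)$ have nonempty interior, because $\mu$ and $\nu$ have densities.

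*Step 1.* As in [Bertschinger and Rauh, 2014],

$$C(\rho)=C(\mu)\cap C(\nu).\tag{5}$$

The inclusion from left to right follows from the order. Conversely, let $(s,v)$ belong to the intersection, with $0<s<1$. The law with mass $s$ at $v/s$ and mass $1-s$ at $(\bar z-v)/(1-s)$ lies below both $\mu$ and $\nu$, by Jensen's inequality. It therefore lies below $\rho$, and $(s,v)\in C(\rho)$. The cases $s=0,1$ are trivial.

*Step 2: an open set on which $\rho$ has full support.* By Lemma 1c, $C(\nu)\ne C(\rho)$. So some interior point of $C(\nu)$ lies outside $C(\mu)$. The segment joining it to the common center meets the boundary of $C(\mu)$ in the interior of $C(\nu)$.

For $\ell\ne0$, the unique maximizer of $\ell$ on $C(\mu)$ is $p(\ell)=\int_{\{\ell>0\}}(1,z)\,d\mu$. It depends continuously on $\ell$. Hence

$$O=\{\ell\ne0:p(\ell)\in\operatorname{int}C(\nu)\}$$

is open and nonempty. By (5),

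$$\rho(\ell_+)=\mu(\ell_+)<\nu(\ell_+)\qquad(\ell\in O).\tag{6}$$

Let $V$ be the open set of points of $\Omega$ at which some $\ell\in O$ vanishes. If $z\in V$ and $z'\ne z$, a small tilt and shift of such an $\ell$ gives a member of $O$ separating $z$ and $z'$. By (6) and Lemma 1c, $(z,z')$ is not in the support of $\pi_\mu$.

Thus, in the coupling $X\sim\rho$, $Z\sim\mu$, almost every conditional distribution of $Z$ that gives mass to $V$ is a point mass. So $Z=X$ almost surely on $\{Z\in V\}$. It follows that $\rho$ gives positive mass to every nonempty open subset of $V$.

*Step 3.* If $\ell\ne0$ vanishes at a point of $V$, then

$$\rho(\ell_+)=\mu(\ell_+)\quad\text{or}\quad\rho(\ell_+)=\nu(\ell_+).\tag{7}$$

Indeed, $q=\int_{\{\ell>0\}}(1,z)\,d\rho$ is a boundary point of $C(\rho)$. By (5), it is a boundary point of $C(\kappa)$ for some $\kappa\in\{\mu,\nu\}$. Let $\ell'\ne0$ attain its maximum over $C(\kappa)$ at $q$. Then

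$$\kappa(\ell'_+)=\int_{\{\ell>0\}}\ell'\,d\rho\le\rho(\ell'_+)\le\kappa(\ell'_+).$$

Equality holds throughout. By Step 2, $\ell'\ge0$ on $V\cap\{\ell>0\}$ and $\ell'\le0$ on $V\cap\{\ell<0\}$. So $\ell'$ is a positive multiple of $\ell$, which proves (7).

*Step 4.* By (6) and Lemma 1c, a member of $O$ separates some pair $(z,z')\in\Omega^2$ in the support of $\pi_\nu$. The open segment between these points contains an interval in $V$. Lines are $\mu$-null, so the support of $\pi_\mu$ contains a pair $(y,y')$ with $y\ne y'$ and $y$ off the line $zz'$.

Choose $w\in V$ strictly between $z,z'$ and off the line $yy'$. Choose $w'$ strictly between $y,y'$ and off the line $zz'$. The vector $w'-w$ is parallel to neither segment. Hence some affine $\ell$ vanishes at $w$ and $w'$ and is nonconstant on both segments. It separates both pairs, which contradicts (7) by Lemma 1c. ∎

*Proof of Theorem 4:* Reporting the posterior of a dominant source is safe. Conversely, fix a safe rule with forecast $F$.

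*Step 1: one threshold.* Select two hypotheses and label them $0$ and $1$. Put

$$\alpha(x)=\frac{P_1(x)}{P_0(x)},\qquad\beta(y)=\frac{Q_1(y)}{Q_0(y)},\qquad\varphi_\lambda(x,y)=\Pr(F_1>\lambda F_0\mid x,y).$$

We use only thresholds $\lambda>0$ different from $1$ and from all values of $\alpha$ and $\beta$.

Consider an action that pays $n$ under hypothesis $1$, pays $-n\lambda$ under hypothesis $0$, and pays zero otherwise. Inaction pays zero. Acting exactly when $F_1>\lambda F_0$ defines a proper score. For this score $P$ has value

$$v_P=\max_{0\le\psi\le1}\,[P_1(\psi)-\lambda P_0(\psi)],$$

with unique maximizer $\psi=\mathbf 1[\alpha>\lambda]$. Define $v_Q$ likewise and put $v=\max(v_P,v_Q)$. By positivity, $0\le v<1$.

We claim that for some $t(\lambda)\in[0,1]$,

$$\varphi_\lambda(x,y)=t(\lambda)\mathbf 1[\alpha(x)>\lambda]+(1-t(\lambda))\mathbf 1[\beta(y)>\lambda],\tag{8}$$

where $t(\lambda)>0$ only if $v_P=v$, and $t(\lambda)<1$ only if $v_Q=v$.

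First let $\lambda>1$. A composition can choose its couplings under hypotheses $0$ and $1$ separately. Safety and linear programming duality for the transportation problem therefore give functions $a,a',b,b'$ with

$$a(x)+b(y)\le\varphi_\lambda(x,y)\le a'(x)+b'(y),$$

$$v\le[P_1(a)-\lambda P_0(a')]+[Q_1(b)-\lambda Q_0(b')].$$

Since $a(x)-a'(x)\le b'(y)-b(y)$ for all $x,y$, we can transfer a constant between $a$ and $b$ to arrange $a\le a'$ and $b\le b'$. Put $A=\max a$, $A'=\min a'$, $B=\max b$ and $B'=\min b'$. Then $A+B\le1$ and $A'+B'\ge0$. Moreover,

$$P_1(a)-\lambda P_0(a')\le(1-\lambda)A'+(A-A')v.\tag{9}$$

If $A<A'$, the left side is at most $A-\lambda A'$, and (9) is strict because $v<1$. If $A\ge A'$, write $\max(a,A')=A'+(A-A')\psi$ with $0\le\psi\le1$. This function lies between $a$ and $a'$, which gives (9).

Add (9) to its counterpart for $Q$:

$$v\le(A+B)v-(A'+B')(\lambda-1+v)\le v.$$

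Equality holds at every step. Thus $A\ge A'$, $B\ge B'$ and $A'+B'=0$. Positivity forces

$$a=a'=A'+(A-A')\mathbf 1[\alpha>\lambda],$$

with $A>A'$ only if $v_P=v$. The corresponding statements hold for $b$. If $v>0$, then also $A+B=1$, and (8) holds with $t(\lambda)=A-A'$. If $v=0$, both indicators and $\varphi_\lambda$ vanish, and any $t(\lambda)$ will do.

For $\lambda<1$, interchange the hypotheses and apply this argument to $1-\varphi_\lambda$ with threshold $1/\lambda$. Every expected payoff $h$ becomes $1-1/\lambda+h/\lambda$, so the required inequalities are preserved. This proves the claim.

*Step 2: all thresholds.* Let $I_P=(\min\alpha,\max\alpha)$ and $I_Q=(\min\beta,\max\beta)$. The value $v_P$ exceeds the no-information value $\max(0,1-\lambda)$ exactly when $\lambda\in I_P$, and likewise for $Q$. On $I_P\cup I_Q$, therefore, $t(\lambda)=0$ outside $I_P$ and $t(\lambda)=1$ outside $I_Q$.

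Let $x^+,x^-$ maximize and minimize $\alpha$, and let $y^+,y^-$ do the same for $\beta$. On $I_P\cup I_Q$, (8) gives

$$\varphi_\lambda(x^+,y^-)=t(\lambda),\qquad\varphi_\lambda(x^-,y^+)=1-t(\lambda).$$

Both left sides are nonincreasing in $\lambda$. Hence $t(\lambda)$ is a constant $t_{10}$ there. Outside $I_P\cup I_Q$ the two indicators agree, so (8) holds with this same constant for all permitted thresholds.

It follows that $F_0$ and $F_1$ are almost surely positive. Given $(x,y)$, the ratio $F_1/F_0$ has the distribution that puts mass $t_{10}$ at $\alpha(x)$ and mass $1-t_{10}$ at $\beta(y)$. The same conclusion holds, with a constant $t_{ij}$, for every ordered pair of distinct hypotheses $i,j$.

*Step 3: all hypotheses.* We use an elementary fact. If two functions on $E$ are both nonconstant, some pair of points is distinguished by both. Otherwise, take $i,j$ distinguished by the first function. The second agrees at $i,j$. Every other point is distinguished by the first from at least one of $i,j$, so the second function is constant.

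Fix $(x,y)$, and let $p,q$ be the posteriors of $P$ at $x$ and $Q$ at $y$. By Step 2, almost surely no pair of hypotheses is distinguished by both $e\mapsto F_e/p_e$ and $e\mapsto F_e/q_e$. One of these functions is therefore constant, so $F=p$ or $F=q$.

If $p\ne q$, then $\Pr(F=p\mid x,y)=t_{ij}$ for any pair distinguished by $e\mapsto p_e/q_e$. Given another observation pair with posteriors $p'\ne q'$, the same fact supplies $i,j$ distinguished by both $p/q$ and $p'/q'$. So this probability is a constant $t$.

The rule thus reports the posterior of $P$ with probability $t$ and that of $Q$ with probability $1-t$, whatever is observed. Its expected score is $tH(P)+(1-t)H(Q)$. Safety implies $P\ge Q$ if $t>0$, and $Q\ge P$ if $t<1$. Both assertions follow. ∎

*Proof of Theorem 5:* Let $\rho=\mu_R$, and let $\Omega$ be the set of points of $\Delta$ with support $\Phi$. It is relatively open and convex, of dimension at least two. Since $\mathbb E[Z\mid X_j]=X_j$, each $j$ gives a pair law $\pi_j$.

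Suppose every $\pi_j$ gives positive mass to pairs of distinct points of $\Omega$. As there are finitely many, they are all admissible for one $\eta>0$. Lemmas 1a and 3 then give a law on $\Delta$ that dominates every $\mu_{P_j}$ but not $\rho$. This contradicts the choice of $R$.

For some $j$, therefore, the conditional distribution of $Z$ given $X_j$, restricted to $\Omega$, is almost surely a multiple of a point mass. On $\{Z\in\Omega\}$, the posterior $Z$ equals the barycenter of that restriction, which is a measurable function of $X_j$. ∎
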